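\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rea}{\mathcal{R}_+}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Positive systems on time scales.\\ Reachability with free final time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-invariant positive linear systems on time scales are considered. It is asked when every nonnegative state can be reached from zero if the final time may depend on the state. This property is shown to be weaker than positive reachability on a single interval, and the time scales on which the two agree are determined. A necessary and sufficient condition, which depends on the system only through zero patterns, is given for all time scales unbounded from below, and for systems of dimension at most three on any time scale. No condition of this kind holds in general. The problem is coNP-complete for finite time scales. On a certain computable time scale with a least element it is undecidable for four-dimensional systems with two inputs.
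\end{abstract}

\section{Introduction}

A control system is positive if nonnegative initial states and inputs produce nonnegative trajectories. Models of populations and of flows between compartments are of this kind \cite{FR,Ka}. For them the basic controllability property is positive reachability: each nonnegative state should be reachable from zero by a nonnegative control.

Hilger's calculus \cite{H,Bh} allows time to run over any closed subset of the real line. Linear control theory in this setting was developed in \cite{BP,DGJM}, among other works. A time scale need not be invariant under shifts, so a state that can be reached at one instant may be out of reach later, even if the coefficients are constant.

Positive reachability is well understood in discrete time \cite{CLS,CS,FMT} and in continuous time \cite{CA,V}. In both cases one final time serves all targets, and the property depends only on the positions of the zero entries of the system matrices. For arbitrary time scales Bartosiewicz \cite{B1} introduced three versions of it: on a given interval, for a given initial time, and with both ends of the interval free. He noted that each implies the next, and he characterized the first by means of a modified Gram matrix. This criterion was extended to time-variant systems in \cite{B2}, and a condition for arbitrary time scales is also announced in the abstract \cite{B3}. The three analogous versions of accessibility are compared in \cite{B1}, but we know of no work that settles whether the implications between the versions of reachability can be reversed.

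The difficulty is that the reachable set is a union of convex cones which need not be nested. The same happens for positive switched systems, where reaching all the coordinate axes is not enough for reachability \cite{SV1,SV2,FV}. There, however, one chooses among several subsystems. Here the system is fixed and, apart from the input, only the time interval is chosen. Undecidability is known for a different problem, point-to-point reachability of discrete-time linear systems with a nonconvex control set \cite{FOPSW}.

In this paper we ask what is gained by letting the final time depend on the target. We find all time scales on which nothing is gained (Theorem~\ref{one}). On each of the others, some system covers the orthant with two reachable cones but not with one. If the time scale is unbounded from below, or if the dimension is at most three, we prove that the orthant is covered as soon as its two-dimensional faces are, and we express this by an explicit condition on zero patterns (Theorem~\ref{main}). It follows that on every time scale a positively reachable system is positively reachable for some initial time. Time scales with a least element behave very differently. For a fixed family of four-dimensional systems with one zero pattern, every nonempty closed subset of the parameter interval is, on a suitable time scale, the set of positively reachable members (Theorem~\ref{univ}). This leads to undecidability (Corollary~\ref{undec}). For finite time scales the problem is coNP-complete, already with two step lengths (Theorem~\ref{conp}).

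Section~\ref{sec2} fixes the notation and Section~\ref{sec3} describes a single reachable cone. The criteria are proved in Section~\ref{sec4}, and the results on time scales with a least element in Section~\ref{sec5}.

\section{Preliminaries}\label{sec2}

\subsection{Nonnegative matrices}

We write $\N=\{1,2,\ldots\}$ and $\Z_+=\N\cup\{0\}$. The nonnegative orthant is $\R^n_+$, the standard basis is $e_1,\ldots,e_n$, and $\supp x=\{i: x_i\neq 0\}$. A vector is \emph{$i$-monomial} if it is a positive multiple of $e_i$. We shall use the following result of Coxson, Larson and Schneider.

\begin{proposition}[\cite{CLS}]\label{cls}
Let $F\in\R^{n\times n}_+$ and $b\in\R^n_+$. If $F^ab$ is $i$-monomial for some $a\in\Z_+$, then it is $i$-monomial for some $a<n$.
\end{proposition}

\subsection{Time scales}

A \emph{time scale} $\T$ is a closed subset of $\R$, here with at least two points. We use the standard notions of \cite{Bh}. In particular, $\sigma$ is the forward jump, $\mu(t)=\sigma(t)-t$ is the graininess, and $[s,t)_\T=[s,t)\cap\T$. Let $\bar\mu=\sup\mu$. A point $\tau$ with $\mu(\tau)>0$ begins a \emph{step} of length $\mu(\tau)$. The point and its step are called \emph{long} if $\mu(\tau)=\bar\mu>0$, and the other steps are called \emph{short}. A bounded interval contains only finitely many long points.

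For a constant matrix $A$ and $s\le t$, the exponential matrix is
\begin{equation}\label{prod}
e_A(t,s)=e^{\Lambda A}\prod_{\tau\in[s,t)_\T,\ \mu(\tau)>0}(I+\mu(\tau)A),
\end{equation}
where $\Lambda$ is the Lebesgue measure of $[s,t)_\T$. Indeed, the factors commute and $\Lambda+\sum\mu(\tau)=t-s$. So the right side converges, has the semigroup property, and equals $I+(t-s)A+O((t-s)^2)$. Hence it solves $X^\Delta=AX$, $X(s)=I$.

\subsection{Positive systems}

Let $\Sigma$ be the system
\[
x^\Delta(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m_+,
\]
and let $b_1,\ldots,b_m$ be the columns of $B$. Controls are bounded, piecewise continuous and right-continuous. By \cite{B1}, $\Sigma$ is positive if and only if $B\ge0$ and
\[
F:=A+\omega I\ge0,
\]
where $\omega=1/\bar\mu$ if $\bar\mu>0$ (with $1/\infty=0$), and $\omega$ is sufficiently large if $\bar\mu=0$. \emph{All systems below are positive.}

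The set $\Rea^{[t_0,t]}$ of states reachable from $x(t_0)=0$ at time $t$ is the convex cone of all vectors
\begin{equation}\label{vc}
x=\sum_{k=1}^m\int_{t_0}^t e_A(t,\sigma(\tau))b_ku_k(\tau)\,\Delta\tau .
\end{equation}
It grows when $t_0$ decreases. Put $\Rea^{t_0}=\bigcup_{t>t_0}\Rea^{[t_0,t]}$ and $\Rea=\bigcup_{t_0}\Rea^{t_0}$.

\begin{definition}[\cite{B1}]
The system $\Sigma$ is \emph{positively reachable on $[t_0,t]_\T$}, \emph{positively reachable for the initial time $t_0$}, or \emph{positively reachable}, if $\R^n_+$ equals $\Rea^{[t_0,t]}$, $\Rea^{t_0}$, or $\Rea$, respectively.
\end{definition}

When $\inf\T=-\infty$ we also allow $t_0=-\infty$ and put $\Rea^{[-\infty,t]}=\bigcup_{s<t}\Rea^{[s,t]}$, which is again a convex cone. Then $\Rea=\Rea^{\inf\T}$ on every time scale.

\section{Reachable cones}\label{sec3}

Fix $t_0<\sup\T$, where $t_0\in\T$ or $t_0=\inf\T=-\infty$, and write $C(t)=\Rea^{[t_0,t]}$ for $t>t_0$.

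\begin{definition}
A \emph{window} ending at $t$ is a set $[\sigma(\tau),t)_\T$ with $\tau\in[t_0,t)_\T$. Its \emph{generators} are the vectors $e_A(t,\sigma(\tau))b_k$, and its \emph{order} is the number of its long points. It is \emph{pure} if all its points are long, in particular if it is empty. We denote by $p(t)$ the number of pure windows ending at $t$, and by $q(t)$ one plus the number of long points in $(t_0,t)_\T$.
\end{definition}

The orders of the windows ending at $t$ are exactly the integers $0\le a<q(t)$. The orders of the pure ones are exactly the integers $0\le a<p(t)$. Thus $p(t)\le q(t)$. If the window of $\tau$ is pure, then $\tau$ is right-scattered, since otherwise it would belong to its own window.

Put $\bar q=\sup q$ and, for integers $0\le D<\bar q$,
\[
P(D)=\sup\{p(t): t>t_0,\ q(t)>D\}.
\]
The nonincreasing function $P$ depends only on $\T$ and $t_0$. It satisfies
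\begin{equation}\label{drop}
P(D)<P(0)\quad\Longrightarrow\quad 1\le P(D)<P(0)\le D .
\end{equation}
Indeed, $p(t)>P(D)$ forces $p(t)\le q(t)\le D$, so $1\le P(0)\le D$. Next, take $t$ with $q(t)>D$. The end $t'$ of the last long step before $t$ has $q(t')=q(t)$ and $p(t')\ge1$.

Let $\mathcal Q$ be the class of entire functions $Q$ with nonnegative Taylor coefficients at $0$ and with $Q(0)>0$. By \eqref{prod}, $e_A(t,s)=\varphi_{t,s}(F)$, where
\begin{equation}\label{phi}
\varphi_{t,s}(\zeta)=e^{\Lambda(\zeta-\omega)}\prod_{\tau\in[s,t)_\T}\bigl(1-\omega\mu(\tau)+\mu(\tau)\zeta\bigr).
\end{equation}
A factor vanishes at $0$ exactly when $\tau$ is long. Hence a generator of a window of order $a$ has the form $g=Q(F)F^ab_k$ with $Q\in\mathcal Q$. The function $Q$ is constant if the window is pure, and $Q'(0)>0$ otherwise. Therefore
\begin{equation}\label{supp}
\begin{split}
\supp F^ab_k&\subseteq\supp g,\\
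\supp F^{a+1}b_k&\subseteq\supp g\quad\text{if the window is not pure.}
\end{split}
\end{equation}

The next two propositions are elementary. They rest on the support argument used for the Gram matrix criterion in \cite{B1}.

\begin{proposition}\label{cone}
a) Each $x\in C(t)$ lies in the closed convex cone spanned by those generators of windows ending at $t$ whose supports are contained in $\supp x$.\\
b) If $a<p(t)$, then $F^ab_k\in C(t)$.\\
c) If $a<q(t)$, then $Q(F)F^ab_k\in C(t)$ for some $Q\in\mathcal Q$.
\end{proposition}

\begin{proof}
a) The integrands in \eqref{vc} are nonnegative and right-continuous. If $x_i=0$, their $i$th components vanish identically.

b) Apply the $k$th input only on the step preceding the pure window of order $a$.

c) The order equals $a$ for all $\tau$ in some nonempty interval $[\tau_1,\tau_2)_\T$. Take the indicator of this interval as $u_k$, and put the other inputs equal to zero.
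\end{proof}

\begin{definition}
A set $S\subseteq\{1,\ldots,n\}$ is \emph{invariant} if $\supp Fe_i\subseteq S$ for all $i\in S$. An index $j$ is a \emph{sink} if $\{j\}$ is invariant, and a \emph{nonsink} otherwise. We put
\[
d(i,j)=\inf\{a\in\Z_+ : i\in\supp F^ab_k\subseteq\{i,j\}\text{ for some }k\},\qquad d_i=d(i,i).
\]
\end{definition}

Here $\inf\emptyset=\infty$. Clearly $d(i,j)\le d_i$.

\begin{proposition}\label{axes}
The following conditions are equivalent:\\
a) $e_i\in C(t)$,\\
b) some window ending at $t$ has an $i$-monomial generator,\\
c) $d_i<p(t)$, or $i$ is a sink and $d_i<q(t)$.
\end{proposition}

\begin{proof}
a) $\Rightarrow$ b) and c) $\Rightarrow$ a) follow from Proposition~\ref{cone}.

b) $\Rightarrow$ c). If $Q(F)F^ab_k$ is $i$-monomial, then so is $F^ab_k$, by \eqref{supp}. Hence $d_i\le a<q(t)$. If the window is pure, then $a<p(t)$. Otherwise \eqref{supp} shows that $i$ is a sink.
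\end{proof}

\section{Positive reachability}\label{sec4}

We first determine when a free final time brings nothing new.

\begin{theorem}\label{one}
The following conditions on $\T$ and $t_0$ are equivalent:\\
a) every positive system on $\T$ with $\Rea^{t_0}=\R^n_+$, of any dimension $n$, is positively reachable on some interval $[s,t]_\T$ with $s\ge t_0$,\\
b) the function $P$ is constant.
\end{theorem}

\begin{proof}
b) $\Rightarrow$ a). By Proposition~\ref{axes}, $d_i<P(0)$ for all nonsinks $i$ and $d_j<\bar q$ for all sinks $j$. Since $P$ is constant, there is a single $t$ with $d_i<p(t)$ and $d_j<q(t)$ for all these indices. Then $e_1,\ldots,e_n\in C(t)$, so these vectors lie in one cone $\Rea^{[s,t]}$ with $s\in\T$, $s\ge t_0$.

a) $\Rightarrow$ b). Suppose that $r:=P(D)<P(0)$. By \eqref{drop}, $r\ge1$ and $D\ge1$. Name the vectors of the standard basis $v_0,\ldots,v_r,f_1,\ldots,f_D,z$ and put
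\[
Fv_k=v_{k+1},\qquad Ff_k=f_{k-1},\qquad Fz=z,
\]
where $v_{r+1}=v_0$ and $f_0=0$. Let $A=F-\omega I$ and let $B$ have the columns
\[
v_0,\quad v_r+z,\quad f_1,\ldots,f_D,\quad f_D+z .
\]
The numbers $d_i$ for $v_k$, $f_k$ and $z$ are $k$, $0$ and $D$. Each $v_k$ is a nonsink and $z$ is a sink. No $t$ has both $p(t)>r$ and $q(t)>D$, so no $C(t)$ contains both $v_r$ and $z$.

Now choose $t$ with $p(t)>r$, and $t'$ with $p(t')=r$ and $q(t')>D$. The cone $C(t)$ contains all basis vectors except $z$, and $C(t')$ contains all except $v_r$. Both contain $v_r+z$. Hence $C(t)\cup C(t')$ is the whole orthant, and a) fails.
\end{proof}

\begin{rem}
Condition b) holds for periodic time scales and for time scales without long points, such as $\R$ and $\{2^k:k\in\N\}$. So the standard examples do not separate the two properties.
\end{rem}

In general we need two conditions:
\begin{itemize}
\item[(C1)] $d_i<P(0)$ for every nonsink $i$, and $d_j<\bar q$ for every sink $j$;
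\item[(C2)] for every nonsink $i$ and every sink $j$, the set $\{i,j\}$ is invariant or $d(i,j)<P(d_j)$.
\end{itemize}

\begin{proposition}\label{nec}
If $\Rea^{t_0}$ contains all nonnegative vectors with at most two nonzero components, then \textup{(C1)} and \textup{(C2)} hold.
\end{proposition}

\begin{proof}
Proposition~\ref{axes} gives (C1). Let $i$ be a nonsink and $j$ a sink such that $\{i,j\}$ is not invariant. Consider a generator $g=Q(F)F^ab_k$ with $i\in\supp g\subseteq\{i,j\}$. By \eqref{supp}, the support of $F^ab_k$ lies in $\{i,j\}$. It contains $i$, because $j$ is a sink. Since $\supp Fe_i\not\subseteq\{i,j\}$, \eqref{supp} shows that the window is pure.

Suppose that $q(t)\le d_j$. Then no window ending at $t$ has a $j$-monomial generator. So each nonzero generator supported in $\{i,j\}$ is a multiple of one of the finitely many vectors $F^ab_k$ with $a<d_j$ and with positive $i$th component. By Proposition~\ref{cone}a), for large $M$ the vector $e_i+Me_j$ belongs to none of these cones $C(t)$.

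It therefore belongs to some $C(t)$ with $q(t)>d_j$. Some window ending at this $t$ has a generator $g$ as above, whence $d(i,j)<p(t)\le P(d_j)$.
\end{proof}

\begin{theorem}\label{main}
Assume that $t_0=\inf\T=-\infty$, or that $n\le3$. Then the following conditions are equivalent:\\
a) $\Rea^{t_0}=\R^n_+$,\\
b) $\Rea^{t_0}$ contains all nonnegative vectors with at most two nonzero components,\\
c) \textup{(C1)} and \textup{(C2)} hold,\\
d) for some $s\in\T$, $s\ge t_0$, the orthant is a union of at most $n$ cones $\Rea^{[s,t]}$.
\end{theorem}

\begin{proof}
The implications d) $\Rightarrow$ a) $\Rightarrow$ b) are clear, and b) $\Rightarrow$ c) is Proposition~\ref{nec}. We prove c) $\Rightarrow$ d). If $P(0)=\infty$, or if all indices are sinks, or if none is, then one cone $C(t)$ contains $e_1,\ldots,e_n$ by (C1) and Proposition~\ref{axes}. We exclude these cases.

\emph{Step 1. Choice of the final times.}
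Number the sinks $1,\ldots,r$, where $r<n$, so that $d_1\ge\ldots\ge d_r$. Choose $t_1,\ldots,t_{r+1}$ with
\[
q(t_j)>d_j,\quad p(t_j)=P(d_j)\quad(j\le r),\qquad p(t_{r+1})=P(0).
\]
Then $p(t_1)\le\ldots\le p(t_{r+1})$. Whenever $p(t_{j+1})=p(t_j)$ we may, and do, take $t_{j+1}=t_j$. The cone $C(t_j)$ contains $e_j,\ldots,e_r$, and $C(t_{r+1})$ contains $e_i$ for every nonsink $i$.

For a nonsink $i$ and a sink $j$, call a vector $g_{ij}$ a \emph{link} if
\[
i\in\supp g_{ij}\subseteq\{i,j\},\qquad g_{ij}\in C(t_j)\cap\ldots\cap C(t_{r+1}).
\]

\emph{Step 2. If every pair has a link, then d) holds.}
Take $x\in\R^n_+$ and reduce it in stages $j=1,\ldots,r$. At stage $j$ subtract, for each nonsink $i$ in turn, the largest multiple of $g_{ij}$ that leaves the vector nonnegative. After this, all nonsink components vanish or the $j$th component vanishes. In the first case stop, and otherwise go on.

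If we stop at stage $j$, the remainder is supported in $\{j,\ldots,r\}$. It lies in $C(t_j)$, as do all the subtracted vectors, so $x\in C(t_j)$. If we never stop, the final remainder is supported on nonsinks, and $x\in C(t_{r+1})$. Only finitely many links and basis vectors are involved, so one initial time $s\in\T$ serves them all.

\emph{Step 3. The remaining pairs.}
Fix a nonsink $i$ and a sink $j$, and put $a=P(d_j)$. If $d(i,j)<a$, Proposition~\ref{cone}b) provides a link. Suppose that $d(i,j)\ge a$. Then $\{i,j\}$ is invariant by (C2). Since $a\le d_i<P(0)$, \eqref{drop} gives
\begin{equation}\label{chain}
1\le a\le d_i<P(0)\le d_j<q(t_j).
\end{equation}
As $1\le d_i<\infty$, the matrix $F$ maps some nonnegative vector to an $i$-monomial one. So $Fe_h$ is $i$-monomial for some index $h$. We have $h\ne i$, because $i$ is a nonsink. Thus $h$ is a nonsink and $\{h,j\}$ is not invariant. By (C2), $d(h,j)<a$. Applying $F$ to a vector that realizes $d(h,j)$, we get $d(i,j)\le d(h,j)+1\le a$. Hence $d(i,j)=a$, and for some $k$
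\[
g:=F^ab_k\quad\text{satisfies}\quad i\in\supp g\subseteq\{i,j\}.
\]

\emph{Step 4. The case $t_0=-\infty$.}
By \eqref{chain} and Proposition~\ref{cone}c), $Q(F)g\in C(t_j)$ for some $Q\in\mathcal Q$. We show that $Q(F)g$ is a link. Its support is as required. Let $t$ be one of $t_{j+1},\ldots,t_{r+1}$, with $t\ne t_j$. Then $p(t)>a$, so $g\in C(t)$ and $q(t)\le d_j$.

Write $Fe_i=\alpha e_i+\gamma e_j$ and $Fe_j=\lambda e_j$, where $\gamma>0$, and let $v=(F-\alpha I)g$. Since $(F-\alpha I)(F-\lambda I)g=0$, every entire function $\varphi$ with $\varphi(\alpha)>0$ satisfies
\begin{equation}\label{kappa}
\varphi(F)g=\varphi(\alpha)\bigl(g+\kappa(\varphi)v\bigr),\qquad
\kappa(\varphi)=\frac{\varphi(\lambda)-\varphi(\alpha)}{(\lambda-\alpha)\varphi(\alpha)},
\end{equation}
where $\kappa(\varphi)$ means $\varphi'(\alpha)/\varphi(\alpha)$ if $\lambda=\alpha$. Put $\kappa^*=\infty$ if $\lambda\ge\alpha$, and $\kappa^*=1/(\alpha-\lambda)$ otherwise. The function $Q$ is positive and nondecreasing on $[0,\infty)$, so $0\le\kappa(Q)<\kappa^*$.

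Let $t'=t-a\bar\mu$. For $\tau<t'$ we have
\[
e_A(t,\sigma(\tau))b_k=\bar\mu^a\varphi_\tau(F)g,\qquad \varphi_\tau:=\varphi_{t',\sigma(\tau)}.
\]
Here $\varphi_\tau(\alpha)>0$. Otherwise $\alpha=0$ and there is a long point before $t'$. Then $Fg$ is $j$-monomial and $d_j\le a+1<q(t)$, a contradiction.

By \eqref{phi}, at each $\zeta\ge0$ with $\varphi_\tau(\zeta)>0$,
\[
\frac{\varphi_\tau'(\zeta)}{\varphi_\tau(\zeta)}\ge\frac{t'-\sigma(\tau)}{1+\bar\mu\zeta}.
\]
Integrating this between $\alpha$ and $\lambda$, or evaluating it at $\alpha$ if $\lambda=\alpha$, we obtain $\kappa(\varphi_\tau)\to\kappa^*$ as $\tau\to-\infty$. So $\kappa(\varphi_\tau)\ge\kappa(Q)$ on some nonempty interval $[\tau_1,\tau_2)_\T$. Take its indicator as $u_k$. By \eqref{kappa}, $C(t)$ contains $g+\kappa'v$ for some $\kappa'\ge\kappa(Q)$. It also contains $g$, so by convexity it contains $g+\kappa(Q)v$, and hence $Q(F)g$. Thus every pair has a link, and Step 2 applies.

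\emph{Step 5. The case $n\le3$, $t_0\in\T$.}
By Step 2 we may assume that some pair satisfies $d(i,j)\ge a$, as in Step 3. Proposition~\ref{cls} gives $d_j\le2$, so \eqref{chain} yields $a=1$ and $P(0)=d_j=2$. The indices are $h,i,j$, and $j$ is the only sink. Since $d(h,j)=0$, some column $b$ of $B$ satisfies $h\in\supp b\subseteq\{h,j\}$. If $p(t^*)=2$, then $C(t^*)$ contains $e_h,e_i,b,g$.

Let $t'$ be the second long point after $t_0$ and let $t=\sigma(t')$. Then $q(t)=3$, so $p(t)=1$ and $b,e_j\in C(t)$. The equality $p(t)=1$ means that $t'$ is left-dense. Take $u_k=1/(t'-\tau)$ on $[\tau,t')_\T$ and let $\tau\to t'$. This gives vectors of $C(t)$ that are supported in the invariant set $\{i,j\}$ and tend to $\bar\mu g$. As $g_i>0$ and $e_j\in C(t)$, it follows that $g+\varepsilon e_j\in C(t)$ for every $\varepsilon>0$.

Given $x\in\R^3_+$, subtract the largest possible multiple of $b$, and then of $g$. If the $j$th component of the remainder is zero, then $x\in C(t^*)$. Otherwise the remainder is a positive multiple of $e_j$, and $x\in C(t)$.
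\end{proof}

\begin{corollary}
On any time scale, a positive system is positively reachable if and only if it is positively reachable for some initial time in $\T$.
\end{corollary}

\begin{proof}
If $\T$ has a least element, use it as the initial time. Otherwise apply Theorem~\ref{main}.
\end{proof}

\begin{corollary}\label{easy}
Fix a time scale $\T$. If $\inf\T=-\infty$, or if $n\le3$, then positive reachability depends only on the zero patterns of $F$ and $B$, and it can be decided from them in polynomial time.
\end{corollary}

\begin{proof}
Take $t_0=\inf\T$. By Proposition~\ref{cls} and the inequality $d(i,j)\le d_i$, conditions (C1) and (C2) can be checked from the zero patterns of $F$ and of $F^aB$, $a<n$. The function $P$ is nonincreasing with values in $\Z_+\cup\{\infty\}$. So $P$ and $\bar q$ are described by a finite table, which is fixed together with $\T$.
\end{proof}

\begin{ex}
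Let $\T=\{0,1\}\cup[2,3]\cup\{4\}$, $t_0=0$ and
\[
A=\begin{pmatrix}-1&0&0\\1&-1&0\\0&1&-1\end{pmatrix},\qquad
B=\begin{pmatrix}1\\0\\0\end{pmatrix}.
\]
The cone $C(2)$ is spanned by $e_1$ and $e_2$. The cone $C(4)$ contains $e_1$, $e_3$ and $e_2+\varepsilon e_3$ for all $\varepsilon>0$. Hence $C(2)\cup C(4)=\R^3_+$. By Proposition~\ref{axes}, $e_2$ is reached only at time $2$ and $e_3$ only at time $4$. So the system is positively reachable, but not on any interval.

No such example exists for $n\le2$. It would need a nonsink $i$ and a sink $j$ with $P(d_j)\le d_i<P(0)$, and then $2\le d_j<n$ by \eqref{drop} and Proposition~\ref{cls}.
\end{ex}

\section{Time scales with a least element}\label{sec5}

The time scales constructed in this section start at $t_0=0$ and are given by the lengths of their consecutive steps. They have $\bar\mu=1$, so $F=A+I$ and $\Rea=\bigcup_tC(t)$.

For $\theta\in[\frac14,\frac12]$ put $\lambda=\theta^{-2}-2\theta$ and $\beta=2\theta^{-1}-\theta^2$, so that $\lambda\ge3$ and $0<\beta<8$. Let $\Sigma_\theta$ be the system with
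\[
A=\begin{pmatrix}-1&0&0&0\\1&-1&0&0\\0&1&-1&0\\0&0&1&\lambda-1\end{pmatrix},\qquad
B=\begin{pmatrix}1&1\\0&0\\0&0\\0&\beta\lambda^{-2}\end{pmatrix}.
\]
The zero patterns of $A$, $F$ and $B$ do not depend on $\theta$.

\begin{theorem}\label{univ}
Let $(\theta_k)_{k\in\N}$ be a sequence in $[\frac14,\frac12]$, and let $K$ be the closure of the set of its terms. Let $\T$ have the steps
\[
1,\ 1,\ 1,\ \tfrac9{10},\ 1,\ \mu_1',\ \mu_1'',\ 1,\ \mu_2',\ \mu_2'',\ 1,\ \ldots,
\]
where $\mu_k'=\theta_k^2/(1+\theta_k^2)$ and $\mu_k''=1/(1+\theta_k)$. Then $\Sigma_\theta$ is positively reachable on the time scale $\T$ if and only if $\theta\in K$.
\end{theorem}

\begin{proof}
A generator of order $0$ or $1$ has a positive first or second component. A generator of order at least $3$ is $4$-monomial. For order $2$, note that $F^2b_1=e_3$ and $F^2b_2=e_3+\beta e_4$. So the first generator is a positive multiple of $e_3+\kappa e_4$, where
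\[
1+\lambda\kappa=\frac{Q(\lambda)}{Q(0)}=\prod\Bigl(1+\lambda\frac{\mu}{1-\mu}\Bigr)
\]
and the product runs over the short steps of the window. The second generator is a positive multiple of $e_3+\kappa'e_4$ with $\kappa'\ge\kappa$.

Additional short steps increase $\kappa$. The step $\frac9{10}$ alone gives $\kappa=9$. The pair $\mu_k',\mu_k''$ alone gives
\begin{equation}\label{square}
\kappa_k=\theta_k^2+\frac1{\theta_k}+\lambda\theta_k
=\beta+(\theta_k-\theta)^2\Bigl(1+\frac1{\theta_k\theta^2}\Bigr).
\end{equation}

``$\Leftarrow$'' The cone $C(3)$ contains $e_1,e_2,e_3$ and $e_3+\beta e_4$, hence every $x\ge0$ with $x_4\le\beta x_3$. At the end of the long step that follows $\mu_k''$, the reachable cone contains $e_1,e_2,e_4$ and $e_3+\kappa_ke_4$, hence every $x\ge0$ with $x_4\ge\kappa_kx_3$. If $\theta\in K$, then $\inf_k\kappa_k=\beta$ by \eqref{square}, and these cones cover $\R^4_+$.

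``$\Rightarrow$'' Suppose that $\theta\notin K$ and let $\delta=\min\{1,\operatorname{dist}(\theta,K)^2\}>0$. Consider the generators supported in $\{3,4\}$. For $t\le3$ they satisfy $x_4\le\beta x_3$. For $t>3$, every window of order $2$ contains the step $\frac9{10}$ or a whole pair $\mu_k',\mu_k''$, so they satisfy $x_4\ge(\beta+\delta)x_3$. By Proposition~\ref{cone}a), $e_3+(\beta+\delta/2)e_4$ lies in no $C(t)$.
\end{proof}

Every nonempty closed subset of $[\frac14,\frac12]$, for instance a Cantor set, can serve as $K$. So the bound $n\le3$ in Theorem~\ref{main} and Corollary~\ref{easy} is sharp. We also get the following.

\begin{corollary}\label{undec}
There is a time scale, formed by a computable increasing sequence of rational numbers, on which positive reachability is undecidable for positive systems with rational coefficients, $n=4$ and $m=2$.
\end{corollary}

\begin{proof}
Let $\eta:\N\to\N$ be a computable function with undecidable range, and take $\theta_k=\frac14+\frac1{4\eta(k)}$. For $l\in\N$ and $\theta=\frac14+\frac1{4l}$, we have $\theta\in K$ if and only if $l$ is a value of $\eta$.
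\end{proof}

This time scale has infinitely many step lengths. On a finite time scale the problem is decidable, and Proposition~\ref{axes} decides positive reachability on each interval in polynomial time. With a free final time, however, two step lengths suffice to make the problem hard.

\begin{theorem}\label{conp}
Given a finite time scale with rational points and a positive system on it with rational coefficients, it is coNP-complete to decide whether the system is positively reachable. This remains true if all steps have length $\frac12$ or $1$, the entries of $A$ are in $\{-1,0,1\}$, and those of $B$ are in $\{0,1,\ldots,n\}$.
\end{theorem}

\begin{proof}
\emph{Membership in coNP.} Each $C(t)$ is spanned by its generators, which are computable in polynomial time. Hence it is defined by inequalities $\eta^Tx\ge0$, each of polynomial size \cite[Chapter 10]{S}. If the orthant is not covered, one can choose such an inequality for each $t$ so that the system $x\ge0$, $\eta_t^Tx\le-1$ (for all $t$) is solvable. It then has a solution $x$ of polynomial size, and linear programming verifies that $x$ lies in no $C(t)$.

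For hardness we reduce from unsatisfiability. Take a formula in conjunctive normal form with at least one clause. Number its variables and their negations $l=1,\ldots,N$, and write $\bar l$ for the negation of the literal $l$. For a clause $c$ let $\varepsilon_{c,l}=1$ if $l\in c$, and $\varepsilon_{c,l}=0$ otherwise, including $l=0$. Put $D=N+4$ and $\beta_l=N+1+l$.

\emph{The time scale.} Write $\sL$ for a step of length $1$ and $\sS$ for a step of length $\frac12$. The steps of $\T$ are $\sL^D$, followed for each clause $c$ by the block
\[
\sS\ (\sL\,\sS^{k_N})\cdots(\sL\,\sS^{k_1})\ \sL\,\sS^{2N+2}\,\sL\,\sL,\qquad
k_l=2+\varepsilon_{c,l}-\varepsilon_{c,l-1}\ge1 .
\]
Let $t_c$ be the end of this block. Then $p(D)=D$ and $p(t_c)=3$, and $p(t)\le2$ for all other $t>D$. In the shortest window of order $l+3$ ending at $t_c$, the short steps have total length $\beta_l+\varepsilon_{c,l}/2$.

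\emph{The system.} The basis vectors are $w_0,w_1,w_2$, $f_1,\ldots,f_D$, $z$, and $y_{l,k}$ for $1\le l\le N$, $0\le k\le l+3$. Write $y_l=y_{l,0}$. With $w_3=w_0$ and $f_0=0$, put
\begin{gather*}
Fw_k=w_{k+1},\qquad Ff_k=f_{k-1},\qquad Fz=z,\\
Fy_{l,k}=y_{l,k-1}\quad(k\ge1),\qquad Fy_l=y_l+z .
\end{gather*}
The columns of $B$ are $w_0$, $f_1,\ldots,f_D$, $f_D+z$ and, for each $l$,
\[
y_l+y_{\bar l},\qquad y_{l,l+3},\qquad y_{l,k}+(l+1)z\quad(3\le k\le l+3).
\]
These data have polynomial size and obey the stated restrictions.

Consider a window $[s,t)_\T$ of order $a$ and a column $y_{l,k}+Mz$. If $a<k$, the generator has a positive $y_{l,k-a}$-component. If $a\ge k$, then, since $Ay_l=z$ and $Az=0$, it equals
\begin{equation}\label{clock}
y_l+(M+t-s-k)z .
\end{equation}
For $t\le D$ we have $t-s\le N+3$. So the coefficient of $z$ in \eqref{clock} is at most $\beta_l$, and this value is attained for $t=D$. For $t=t_c$, the least coefficient obtained from the column $y_{l,l+3}$ is $\beta_l+\varepsilon_{c,l}/2$. The columns with $M=l+1$ give at least $\beta_l+1$, because a window of order at least $3$ contains $\sS^{2N+2}$.

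\emph{An unsatisfiable formula gives a positively reachable system.} The cone $C(D)$ contains all basis vectors except $z$, and all the vectors $y_l+\beta_lz$. The cone $C(t_c)$ contains $z$, and it contains $y_l+\beta_lz$ for $l\notin c$. By Proposition~\ref{cone}b) with $a\le2$, all these cones contain
\[
w_0,w_1,w_2,\qquad f_1,\ldots,f_D,\qquad y_l+y_{\bar l},\qquad y_{l,k}+(l+1)z\quad(1\le k\le l+3).
\]
Given $x\ge0$, subtract in turn the largest possible multiple of each vector of this list. It suffices to place the remainder in $C(D)$ or in some $C(t_c)$. If its $z$-component is zero, it lies in $C(D)$. Otherwise it has the form
\[
\sum_{l\in S}\xi_ly_l+\xi z,\qquad \xi_l>0,\ \xi>0,
\]
where $S$ contains no pair $l,\bar l$. Since the formula is unsatisfiable, some clause $c$ is disjoint from $S$. The remainder lies in $C(D)$ if $\xi\le\sum\beta_l\xi_l$, and in $C(t_c)$ if $\xi\ge\sum\beta_l\xi_l$.

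\emph{A satisfiable formula gives an unreachable state.} Let $S$ be the set of true literals of a satisfying assignment, and suppose that
\[
x=w_2+\sum_{l\in S}(y_l+\beta_lz)+\tfrac14z
\]
belongs to $C(t)$. We apply Proposition~\ref{cone}a). The columns $f_k$ and $y_l+y_{\bar l}$ yield no nonzero generators supported in $\supp x$. So the nonzero generators supported there are multiples of $w_2$, the vector $z$ (only for orders at least $D$), and vectors \eqref{clock} with $l\in S$. A multiple of $w_2$ must occur, so $p(t)\ge3$ by Proposition~\ref{axes}. Hence $t\le D$ or $t=t_c$ for some $c$.

Let $\xi_l$ and $\xi$ denote the coordinates along $y_l$ and $z$. If $t\le D$, all these generators satisfy $\xi\le\sum\beta_l\xi_l$, which fails for $x$. If $t=t_c$, they all satisfy $\xi\ge\sum(\beta_l+\varepsilon_{c,l}/2)\xi_l$. This also fails for $x$, because $S$ meets $c$. Thus $x\notin\Rea$.
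\end{proof}

\begin{rem}
Apply the construction to the conjunction of $k+1$ distinct variables. The formula is satisfiable, so the system is not positively reachable. Yet every set of at most $k$ literals misses some clause, so the covering argument reaches every nonnegative vector with at most $k$ nonzero components. Thus two-dimensional faces decide positive reachability when the past is infinite, while on finite time scales faces of no fixed dimension do.
\end{rem}

\end{document}
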